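\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mb}{\mathbf}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jh}{\hat{\mathcal{J}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}_\mu}

\title{Asymptotic Achievability of the Cram\'er-Rao Bound by Ensemble-Unbiased Estimators in Gaussian Compressive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Babadi, Kalouptsidis and Tarokh \cite{bkt,comment} showed that, with i.i.d.\ Gaussian measurements and linear sparsity, the genie-aided Cram\'er-Rao bound can be reached asymptotically without knowledge of the support. That bound concerns unbiased estimators, but their theorem gives no guarantee of unbiasedness. For a fixed underdetermined matrix, no such guarantee is possible.

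This note shows that the bound is reached by an estimator whose bias, averaged over the noise and the Gaussian matrix, is exactly zero at every real vector with at most $L$ nonzero entries. Let the dimension $M$, the number of measurements $N$ and the known sparsity $L<\min\{M,N\}$ grow proportionally. The bound is reached at all vectors with exactly $L$ nonzero entries of magnitude at least $\mu$, provided that $(N-L)\mu^2\ge(8+\epsilon)\sigma^2\log L$, where $\sigma^2$ is the noise variance. The constant $8$ is sharp: below it, the worst-case error of every estimator that is unbiased in this sense is at least $M/L-o(1)$ times the bound. If also $N>2L\log(2eM/L)$, $\sigma$ is known and the ratio of the signal norm to $\sigma$ is subexponential in $L$, the estimator can be taken to run in polynomial time.

\section{Introduction}

We study the model
\begin{equation}\label{model}
\y=\A\x+\n,
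\end{equation}
in which $\x\in\R^M$ is unknown, $\A\in\R^{N\times M}$ has i.i.d.\ $\mathcal N(0,1)$ entries, and $\n\sim\mathcal N(0,\sigma^2\mb I_N)$ is independent of $\A$. All quantities are real, in keeping with the likelihood used in \cite{comment}. The ratios
\[
\alpha:=L/N<1,\qquad \beta:=M/L>1
\]
stay fixed as $M\to\infty$. Let $\X$ be the set of vectors with exactly $L$ nonzero entries, all of magnitude at least $\mu$, and let $\I$ be the support of $\x\in\X$.

The Genie-Aided estimator (GAE) $\hat\x^{(\I)}$ is the least squares fit of $\y$ on the columns indexed by $\I$. Given $\A$, its mean squared error (MSE) equals the Cram\'er-Rao bound for a known support,
\[
e_G^{(M)}:=\sigma^2\Tr(\A_\I^T\A_\I)^{-1},\qquad\mbox{with mean}\quad \bar e_G:=\frac{\sigma^2L}{N-L-1}.
\]
An estimator $\hat\x$ is a possibly randomized function of $(\y,\A)$, and $e^{(M)}:=\E\{\|\hat\x-\x\|^2\mid\A\}$ is its MSE. We call it \emph{ensemble-unbiased} at $\x$ if $\E\hat\x=\x$, where the expectation includes $\A$. This is ordinary unbiasedness in regression with a random design. It makes the average of estimates from independent experiments converge to $\x$.

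Haupt and Nowak \cite{nowak} and Cand\`es and Tao \cite{dantzig} came within a logarithmic factor of the error of the GAE. The Main Theorem of \cite{bkt,comment} removes this factor with an exponential-time joint typicality decoder. It assumes that $\beta>2$, $L\mu^4/\log L\to\infty$, $\|\x\|^2=o(L^\kappa)$ and
\begin{equation}\label{old}
N>\max\{18\kappa\sigma^4+1,\ 9+4\log(\beta-1)\}\,L,
\end{equation}
and the authors ask whether a low-complexity estimator can do the same. Niazadeh, Babaie-Zadeh and Jutten \cite{niazadeh} extended that result to other matrices with a concentration property. Wu and Verd\'u \cite{wu} found the measurement rate needed for bounded noise sensitivity when the signal has i.i.d.\ entries. Ndaoud \cite{ndaoud} attained the error of the GAE in polynomial time, at the optimal amplitude, when $L/M\to0$ and $L\log(M/L)/N\to0$. Conditions for exact support recovery appear in \cite{wainwright,mehmet,nt}, with sharp constants for direct observations in \cite{butucea}. None of these works provides an exactly unbiased estimator that attains the bound.

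Unbiased sparse estimation has mostly been studied one parameter value at a time. Ben-Haim and Eldar \cite{benhaim} showed that the constrained Cram\'er-Rao bound equals $e_G^{(M)}$ at vectors of maximal support. They also showed that, for a fixed underdetermined matrix, no finite-variance estimator is locally unbiased at a sparser vector. Jung et al.\ \cite{jung1,jung2} studied the Barankin bound and obtained the locally best unbiased estimators for $\A=\mb I$. Those estimators depend on the point at which the variance is minimized.

We construct a single ensemble-unbiased estimator that attains $e_G^{(M)}$ uniformly over $\X$, and we determine to first order the amplitude $\mu$ at which this becomes possible. We are not aware of an earlier result of either kind. The construction combines dummy columns, or knockoffs \cite{barber,modelx}, with a one-step bias correction \cite{zhang,jm} on separate rows, as in \cite{nt}. The correction alone adds noise off the support and multiplies the error by $\beta$. The new step uses the parity of the number of selected dummy columns to remove this noise without creating bias. It is related to the products of odd functions in \cite{jung1}. The converse uses a mixture form of the information inequality, an idea of Kiefer \cite{kiefer}, and Bennett's acceptance ratio identity \cite{bennett}.

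Section \ref{main} contains the statement, and Section \ref{proof} contains the decoder and the proof.

\section{Main Result}\label{main}

The amplitude $\mu$ and the noise level $\sigma$ may depend on $M$. Put
\[
\lambda^2:=(N-L)\mu^2/\sigma^2 .
\]
Running times count real arithmetic operations and random draws.

\begin{thm}[Main Theorem]\label{mainthm}
Consider Eq.~(\ref{model}) with fixed $0<\alpha<1$, $\beta>1$ and $0<\epsilon<8$. There are constants $c,C>0$, depending only on these numbers, for which the following statements hold when $M$ is large.
\begin{itemize}
\item[(a)] Let $\lambda^2\ge(8+\epsilon)\log L$. There is an estimator, using $L$ but not $\I$, $\mu$ or $\sigma$, that is ensemble-unbiased and has $\E e^{(M)}\le C\sigma^2$ whenever $\|\x\|_0\le L$. At every $\x\in\X$ it satisfies
\begin{equation}\label{goal}
\E\big|e^{(M)}-e_G^{(M)}\big|\le C\sigma^2L^{-c}.
\end{equation}
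\item[(b)] Let $\lambda^2\ge(8+\epsilon)\log L$ and $N>2L\log(2e\beta)$. There is a randomized polynomial-time estimator, using $L$ and $\sigma$, that is ensemble-unbiased whenever $\|\x\|_0\le L$. It satisfies Eq.~(\ref{goal}) at every $\x\in\X$ with $\|\x\|\le\sigma e^{cL}$.
\item[(c)] Let $\lambda^2\le(8-\epsilon)\log L$. Every estimator that is ensemble-unbiased on $\X$ has
\[
\sup_{\x\in\X}\E e^{(M)}\ge(\beta-o(1))\,\bar e_G .
\]
\item[(d)] Let $\lambda\to\infty$. There is an estimator that is ensemble-unbiased whenever $\|\x\|_0\le L$ and has $\E e^{(M)}=(\beta+o(1))\,\bar e_G$ uniformly on $\X$.
\end{itemize}
\end{thm}

For fixed $\sigma$, the hypotheses of \cite{comment} imply those of both (a) and (b). Indeed, $L\mu^4/\log L\to\infty$ implies $\lambda^2/\log L\to\infty$, and $2\log(2e\beta)<5+2\log(\beta-1)$ for $\beta>2$. By Markov's inequality, Eq.~(\ref{goal}) gives $|e^{(M)}-e_G^{(M)}|\to0$ with high probability. Thus part (a) adds unbiasedness while lowering the amplitude from order $(\log L/L)^{1/4}$ to order $(\log L/L)^{1/2}$, replacing Eq.~(\ref{old}) by $\alpha<1$, and removing the bound on $\|\x\|$. Part (b) gives a polynomial-time answer to the question in \cite{comment} within the class of ensemble-unbiased estimators.

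For ensemble-unbiased estimators, the pointwise information inequality gives only $\alpha\sigma^2$. However, Lemma \ref{flat} shows that the worst-case error over $\X$ of any estimator is at least $\bar e_G$. Hence the minimax error $R$ of ensemble-unbiased estimation on $\X$ jumps at the threshold:
\[
\frac{R}{\bar e_G}\longrightarrow
\begin{cases}
1&\mbox{if }\lambda^2\ge(8+\epsilon)\log L,\\
\beta&\mbox{if }\lambda\to\infty\mbox{ and }\lambda^2\le(8-\epsilon)\log L.
\end{cases}
\]

\section{Proof of the Main Theorem}\label{proof}

We rescale so that $\sigma=1$. The constants $c,C$ may change from line to line. They depend only on fixed parameters, never on $M$ or $\x$, and $M$ is taken large. We write $\mb a_j$ for a column of $\A$, $\mb e_j$ for a coordinate vector, $\Pi_\cS$ for the projection onto the span of $\A_\cS$, and $(\cdot)^+$ for the pseudoinverse.

Two facts about a standard Gaussian $p\times q$ matrix, $p\ge q$, will be used throughout.
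\begin{itemize}
\item[(G1)] Its singular values are within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}.
\item[(G2)] If $\mb G$ is its Gram matrix, the inverse of a $k\times k$ principal sub-matrix of $\mb G^{-1}$ is standard Wishart with $p-q+k$ degrees of freedom. For a unit vector $\mb u$, $1/(\mb u^T\mb G^{-1}\mb u)\sim\chi^2_{p-q+1}$. Hence $\E\Tr\mb G^{-1}=q/(p-q-1)$ if $p\ge q+2$ \cite[Chapter 3]{muirhead}.
\end{itemize}

The first lemma, a variant of the observation in \cite{benhaim}, explains why the bias has to be averaged over $\A$.

\begin{lem}
Fix any $\A$ with $N<M$. No estimator of finite variance satisfies $\E\{\hat\x\mid\A\}=\x$ for all $\x\in\X$.
\end{lem}

\begin{proof}
Gaussian likelihood ratios are square integrable, locally uniformly in complex shifts. So finite variance at one point makes $\phi(\mb u):=\E\,\hat\x(\mb u+\n,\A)$ analytic on $\R^N$. The identity $\phi(\A\x)=\x$ would hold on an open subset of each $L$-dimensional coordinate subspace, hence on the whole subspace. Differentiating at zero along each axis gives $D\phi(\mb0)\A=\mb I_M$, which is impossible.
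\end{proof}

\begin{lem}\label{flat}
Fix the dimensions and a set $\cS$ with $|\cS|\le N-2$. Let $\x$ be random and independent of $(\A,\n)$, with $\x_\cS$ uniform on $[\mu,\mu+\tau]^\cS$ and independent of $\x_{\cS^c}$. Then
\[
\liminf_{\tau\to\infty}\ \inf_{\hat\x}\E\|\hat\x_\cS-\x_\cS\|^2\ge\frac{|\cS|}{N-|\cS|-1},
\qquad
\lim_{\tau\to\infty}\E\big\|\E\{\Pi_\cS\n\mid\y,\A\}\big\|^4=0 .
\]
\end{lem}

\begin{proof}
Given $(\y,\A,\x_{\cS^c})$, the law of $\x_\cS$ is $\mathcal N(\x^*,(\A_\cS^T\A_\cS)^{-1})$ conditioned on the cube, where $\x^*=\x_\cS+\A_\cS^+\n$. The distance from $\x^*$ to the complement of the cube tends to infinity in probability. So the conditional covariance tends in probability to $(\A_\cS^T\A_\cS)^{-1}$, and Fatou's lemma with (G2) gives the first claim. Likewise, the conditional mean of $\Pi_\cS\n=\A_\cS(\x^*-\x_\cS)$ tends to zero in probability. Its eighth moment is at most $\E\|\n\|^8$, so its fourth moment tends to zero. Jensen's inequality removes the conditioning on $\x_{\cS^c}$.
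\end{proof}

We turn to the decoder. Fix $0<\gamma<1$ and set
\[
h:=\lceil\gamma(N-L)\rceil,\qquad N_1:=N-h,\qquad \nu:=N_1-L .
\]
Both $h$ and $\nu$ are of order $L$. A \emph{selector} is any measurable rule that receives a vector in $\R^{N_1}$ and an $N_1\times2M$ matrix, and chooses $L$ of the columns.

\begin{defn}[Parity Decoder]
One round consists of the following steps.
\begin{enumerate}
\item Draw a uniformly random orthogonal $N\times N$ matrix $\mb O$. Split $(\mb O\y,\mb O\A)$ into its first $N_1$ rows $(\y_1,\A_1)$ and its last $h$ rows $(\y_2,\A_2)$.
\item Append $M$ independent standard Gaussian dummy columns to $\A_1$, obtaining $\B$. Call $\{k,k+M\}$ the $k$th pair. Give the selector $\y_1$ and the columns of $\B$ in uniformly random order, and let $\Jh\subset\{1,\dots,2M\}$ index the chosen columns.
\item Let $\tilde\x\in\R^M$ consist of the first $M$ entries of the least squares fit of $\y_1$ supported on $\Jh$. Put
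\[
\z:=\tilde\x+h^{-1}\A_2^T(\y_2-\A_2\tilde\x).
\]
\item Let $s:=0$ if $\Jh$ contains a whole pair. Otherwise let $s:=(-1)^d$, where $d$ is the number of dummy columns in $\Jh$. The round returns $\mb u\in\R^M$ given by
\[
u_k:=w_kz_k,\qquad w_k:=1-s\,\mathbb I\big(\Jh\cap\{k,k+M\}=\emptyset\big).
\]
\end{enumerate}
The estimate $\hat\x$ is the average of $N$ rounds, run independently on the same data.
\end{defn}

Since $(\mb O\A,\mb O\n)$ has the law of $(\A,\n)$, the two blocks of rows are independent instances of Eq.~(\ref{model}). Let $\mathcal F$ be the $\sigma$-field generated by $\y_1$, $\B$ and the random order. The identity $\E\|\mb a\mb a^T\mb d\|^2=(M+2)\|\mb d\|^2$ for $\mb a\sim\mathcal N(0,\mb I_M)$ gives
\begin{equation}\label{onestep}
\E\{\z\mid\mathcal F\}=\x,\qquad
\E\{\|\z-\x\|^2\mid\mathcal F\}=\frac{(M+1)\|\tilde\x-\x\|^2+M}{h}.
\end{equation}

When working with $\B$, we pad $\x$ with $M$ zeros, so that $\y_1=\B\x+\n_1$. Below, $\J$ ranges over the $L$-subsets of $\{1,\dots,2M\}$, of which there are at most $4^M$. Let $\mb v^{(\J)}\in\R^{2M}$ be the least squares fit supported on $\J$, let $\mb P_\J$ project onto the span of $\B_\J$, and put
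\[
\rho_\J:=\|\mb P_\J^\perp\y_1\|^2,\qquad \Delta_\J:=\|\x_{\J^c}\| .
\]
The vector $\y_1-\B_\J\x_\J$ is $\mathcal N(0,(1+\Delta_\J^2)\mb I)$ and independent of $\B_\J$. Together with (G2), this gives
\begin{equation}\label{laws}
\frac{\rho_\J}{1+\Delta_\J^2}\sim\chi^2_\nu,\qquad
1+\|\mb v^{(\J)}-\x\|^2=(1+\Delta_\J^2)(1+F_\J),
\end{equation}
where $F_\J$ is a ratio of independent $\chi^2_L$ and $\chi^2_{\nu+1}$ variables. The Chernoff and union bounds yield
\begin{equation}\label{Ftail}
\PP\big(\max_\J F_\J>t\big)\le4^M2^{L/2}(1+t/2)^{-\nu/2}\le(C/t)^{\nu/2},
\qquad\mbox{so}\quad \E\max_\J F_\J^4\le C .
\end{equation}

\begin{lem}\label{unbiased}
For every selector, the parity decoder is ensemble-unbiased at every $\x$ with $\|\x\|_0\le L$.
\end{lem}

\begin{proof}
Since $\Delta_\J\le\|\x\|$ and $|w_k|\le2$, Eqs.~(\ref{onestep})--(\ref{Ftail}) show that $\mb u$ is square integrable. The weight $w_k$ is $\mathcal F$-measurable, so $\E u_k=x_k\E w_k$. It remains to prove that $\E w_k=1$ when $x_k\ne0$.

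For an $L$-subset $\mathcal K$ of $\{1,\dots,M\}$, let $E_{\mathcal K}$ be the event that $\Jh$ meets every pair indexed by $\mathcal K$. Then
\[
1-w_k=\sum_{\mathcal K\not\ni k}s\,\mathbb I(E_{\mathcal K}).
\]
Apart from $x_k$, at most $L-1$ entries of $\x$ are nonzero. Each $\mathcal K$ in the sum therefore contains an index $j$ with $x_j=0$. Exchanging columns $j$ and $j+M$ preserves the law of $(\y_1,\B)$. Because the selector sees the columns in random order, the law of $\Jh$ is invariant under this exchange. The exchange preserves $E_{\mathcal K}$ and reverses $s$ on that event. Every term thus has mean zero.
\end{proof}

The next lemma shows that averaging over rotations recovers the accuracy lost by splitting the rows. For $\x\in\X$, let $\tilde\x^\circ$, $\z^\circ$ and $\mb u^\circ$ be the vectors obtained in a round when $\Jh$ is replaced by $\I$. Note that $\mb u^\circ$ equals $\z^\circ$ on $\I$ and vanishes elsewhere.

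\begin{lem}\label{average}
Almost surely,
\[
\E\{\tilde\x^\circ\mid\y,\A\}=\E\{\mb u^\circ\mid\y,\A\}=\hat\x^{(\I)},\qquad
\E\{\z^\circ\mid\y,\A\}=\hat\x^{(\I)}+\frac{\A^T\Pi_\I^\perp\y}{N-L}.
\]
\end{lem}

\begin{proof}
Let $\mb O_1,\mb O_2$ be the two row blocks of $\mb O$. Then $\tilde\x^\circ=\mb Q\y$ and $\z^\circ=\mb Q\y+h^{-1}\A^T\mb K\y$, where $\mb Q$ is $(\mb O_1\A_\I)^+\mb O_1$ padded with zero rows, and $\mb K:=\mb O_2^T\mb O_2(\mb I-\A\mb Q)$. We have $\mb Q\Pi_\I\y=\hat\x^{(\I)}$ and $\mb K\Pi_\I=\mb0$. Also $\Tr\mb K=h$, because $\mb O_1\mb O_2^T=\mb0$.

Given $(\y,\A)$, let $\mb R$ be independent of $\mb O$ and uniform among the orthogonal matrices that fix the columns of $\A_\I$. Replacing $\mb O$ by $\mb O\mb R$ preserves its law and changes $(\mb Q,\mb K)$ into $(\mb Q\mb R,\mb R^T\mb K\mb R)$. Averaging over $\mb R$ gives $\mb Q\Pi_\I$ and $\frac{h}{N-L}\Pi_\I^\perp$, respectively. This proves the formulas for $\tilde\x^\circ$ and $\z^\circ$. The formula for $\mb u^\circ$ follows from $\A_\I^T\Pi_\I^\perp=\mb0$.
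\end{proof}

We now analyze two selectors. The random order only relabels the entries of $\x$, so we may condition on it. Let $k_0:=\lceil L/\lambda\rceil$. When $\lambda\to\infty$, we have $k_0=o(L)$ and $k_0\mu^2\to\infty$, and there are $e^{o(L)}$ index sets of size $O(k_0)$. The first selector is exhaustive search, treated by a union bound in the manner of \cite{wainwright,mehmet}.

\begin{lem}\label{exhaustive}
Let $\Jh$ minimize $\rho_\J$.
\begin{itemize}
\item[(i)] If $\|\x\|_0\le L$, then $\E\Delta_{\Jh}^8\le C$.
\item[(ii)] If $\nu\mu^2\ge(8+\epsilon/2)\log L$ and $\x\in\X$, then $\I$ is the unique minimizer with probability at least $1-CL^{-c}$.
\item[(iii)] If $\lambda\to\infty$, then $\E\|\tilde\x-\tilde\x^\circ\|^2\to0$ uniformly on $\X$.
\end{itemize}
\end{lem}

\begin{proof}
In (i), let $\I$ be any $L$-set containing the support. Fix $\J$ with $\Delta:=\Delta_\J>0$, and put $k:=|\J\setminus\I|$ and $\mb g:=\B_{\I\setminus\J}\x_{\I\setminus\J}/\Delta$. The standard Gaussian vectors $\mb g,\n_1$ are independent of each other and of $\B_\J$. For every real $b$,
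\[
\rho_\J=\|\mb P_\J^\perp(\n_1+\Delta\mb g)\|^2,\qquad
\rho_\I\le\|\mb P_{\I\cap\J}^\perp(\n_1+b\mb g)\|^2 .
\]
The projection $\mb P_{\I\cap\J}^\perp$ is the sum of $\mb P_\J^\perp$, of rank $\nu$, and a projection of rank $k$. Conditioning on $\B_\J$ and integrating coordinate by coordinate, we get
\begin{equation}\label{chernoff}
\PP(\rho_\J\le\rho_\I)\le\E e^{t(\rho_\I-\rho_\J)}
\le\big[1-2t(1+b^2)\big]^{-k/2}\big[1+2t(\Delta^2-b^2)-4t^2(\Delta-b)^2\big]^{-\nu/2}
\end{equation}
for every $t>0$ that makes both brackets positive. The choice $b=0$, $t=1/4$ gives
\begin{equation}\label{coarse}
\PP(\rho_\J\le\rho_\I)\le2^{k/2}(1+\Delta^2/4)^{-\nu/2}.
\end{equation}
Summing over $\J$ shows that $\PP(\Delta_{\Jh}^2>t)\le(C/t)^{\nu/2}$ for all $t>0$, which proves (i).

Now let $\x\in\X$ and $\lambda\to\infty$, and fix $0<\eta<1/2$. Sum Eq.~(\ref{coarse}) over the sets with $\Delta^2>\eta$. Those with $k\le k_0$ contribute at most $e^{o(L)}(1+\eta/4)^{-\nu/2}$. Since $\Delta^2\ge k\mu^2$, the others contribute at most $4^M2^{L/2}(1+k_0\mu^2/4)^{-\nu/2}$. Hence
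\begin{equation}\label{far}
\PP\big(\rho_\J\le\rho_\I\mbox{ for some $\J$ with }\Delta_\J^2>\eta\big)\le e^{-cL}.
\end{equation}

For $\Delta^2\le\eta$, take $b=\Delta/2$ and $t=(1-\eta)/2$ in Eq.~(\ref{chernoff}). The first bracket is at least $\eta/2$. The second is at least $1+t\Delta^2\ge e^{(1-2\eta)\Delta^2/2}$. There are at most $(2ML)^k$ sets with a given $k$, so these sets contribute at most
\[
\sum_{k\ge1}\Big(2ML\sqrt{2/\eta}\ e^{-(1-2\eta)\nu\mu^2/4}\Big)^k .
\]
Under the hypothesis of (ii), this is at most $CL^{-c}$ for a small enough $\eta$. With Eq.~(\ref{far}), this proves (ii).

For (iii), consider all $\J$ with $k\le k_0$. By (G1) and a union bound, outside an event of probability $e^{-cL}$, the singular values of every $\B_{\I\cup\J}$ lie in $[c_1\sqrt N,3\sqrt N]$, where $c_1>0$ does not depend on $\eta$. We may also assume that $\|(\mb P_\J-\mb P_\I)\n_1\|^2\le\eta N$ for all these sets, since $\mb P_\J-\mb P_\I$ is a difference of two projections of rank $k$ that are independent of $\n_1$. The identity
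\[
\B(\mb v^{(\J)}-\mb v^{(\I)})=(\mb P_\J-\mb P_\I)\n_1-\mb P_\J^\perp\B_{\I\setminus\J}\x_{\I\setminus\J}
\]
then gives $\|\mb v^{(\J)}-\mb v^{(\I)}\|\le4\sqrt\eta/c_1$ whenever $\Delta_\J^2\le\eta$, a condition that forces $k\le k_0$. As $\eta$ is arbitrary, Eq.~(\ref{far}) shows that $\|\tilde\x-\tilde\x^\circ\|\to0$ in probability, uniformly on $\X$. Its fourth moment is bounded by (i) and Eqs.~(\ref{laws})--(\ref{Ftail}), which proves (iii).
\end{proof}

The second selector is $\ell_1$ minimization followed by hard thresholding pursuit \cite{foucart} with step size $1/\nu$.

\begin{lem}\label{fast}
Suppose that $\nu\mu^2\ge(8+\epsilon/2)\log L$ and $\lim N_1/L>2\log(2e\beta)$. There is a polynomial-time selector such that $\PP(\Jh\ne\I)\le CL^{-c}$ and $\E\Delta_{\Jh}^8\le C$ for all $\x\in\X$ with $\|\x\|\le e^{cL}$.
\end{lem}

\begin{proof}
Starting from the ball of radius $e^L$, run $O(M^3)$ steps of the ellipsoid method on the program
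\[
\min\|\mb v\|_1\quad\mbox{subject to}\quad\|\y_1-\B\mb v\|\le2\sqrt{N_1}.
\]
Let $\mb v_0$ be the best feasible point found, or zero if there is none. Let $\J_0$ index its $L$ entries of largest magnitude. For $t<T:=\lceil\log_2L\rceil$, let $\J_{t+1}$ index the $L$ entries of largest magnitude of $\mb r^{(\J_t)}$, where
\[
\mb r^{(\J)}:=\mb v^{(\J)}+\nu^{-1}\B^T(\y_1-\B\mb v^{(\J)}).
\]
The selector returns whichever of $\J_0,\J_T$ has the smaller $\rho_\J$.

\emph{The initial set.} We use the Gaussian width bound for $\ell_1$ minimization \cite{crpw,tropp}: with probability at least $1-e^{-t^2/2}$, every $\mb v$ with $\|\mb v\|_1\le\|\x\|_1$ satisfies
\[
\|\B(\mb v-\x)\|\ge\Big(\sqrt{N_1-1}-\sqrt{2L\log(2e\beta)}-t\Big)\|\mb v-\x\| .
\]
Thus, outside an event of probability $e^{-cL}$, this inequality holds with the factor $c\sqrt N$, and also $\|\n_1\|\le\frac32\sqrt{N_1}$ and $\|\B\|\le C\sqrt N$. All points within distance $1/M$ of $\x$ are then feasible and have $\ell_1$ norm at most $\|\x\|_1+1$. The final ellipsoid is too small to contain this ball, so $\mb v_0$ is feasible and $\|\mb v_0\|_1\le\|\x\|_1+1$. Shrinking $\mb v_0$ towards zero by a distance of at most $1$ makes the width bound applicable, and gives $\|\mb v_0-\x\|\le C$.

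For $i\in\I\setminus\J_0$ and $j\in\J_0\setminus\I$, we have $|x_i|\le|(\mb v_0-\x)_i|+|(\mb v_0-\x)_j|$. Matching such indices gives $\Delta_{\J_0}\le\sqrt2\|\mb v_0-\x\|\le C_0$, for a constant $C_0$.

By Eq.~(\ref{laws}) and chi-square tail bounds, all the ratios $\rho_\J/(1+\Delta_\J^2)$ lie in $[c\nu,C\nu]$ with probability at least $1-e^{-L}$. Since $\rho_{\Jh}\le\rho_{\J_0}$, it follows that $\Delta_{\Jh}\le C$ outside an event of exponentially small probability. On that event we use $\Delta_{\Jh}\le\|\x\|\le e^{cL}$, with $c$ small enough. This proves the moment bound.

\emph{Two further events.} For $i\in\I$, the error $r_i^{(\I)}-x_i$ is centered Gaussian given $\B$, with variance distributed as $1/\chi^2_{\nu+1}$. For $i\notin\I$, it is centered Gaussian given $(\B_\I,\n_1)$, with variance distributed as $\chi^2_\nu/\nu^2$. For a small fixed $\eta>0$, the inequality
\begin{equation}\label{sup}
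\|\mb r^{(\I)}-\x\|_\infty\le(1-\eta)\mu/2
\end{equation}
therefore fails with probability at most $4M\exp\big(-\frac{(1-\eta)^2\nu\mu^2}{8(1+\eta)}\big)+e^{-cL}\le CL^{-c}$.

Put $\mb G:=\B_\I^T\B_\I$, $\mb H:=\B_\I^+\B_{\I^c}$ and, in blocks indexed by $\I$ and $\I^c$,
\[
\boldsymbol\Gamma:=\begin{pmatrix}\mb I-\nu\mb G^{-1}&-\mb H\\ \mb H^T&\mb I-\nu^{-1}\B_{\I^c}^T\mb P_\I^\perp\B_{\I^c}\end{pmatrix}.
\]
Consider a principal sub-matrix of size at most $4k_0$, indexed by $\mathcal U\subset\I$ and $\mathcal V\subset\I^c$. By (G2), $((\mb G^{-1})_{\mathcal U\mathcal U})^{-1}$ is Wishart with $\nu+|\mathcal U|$ degrees of freedom. The matrix $\B_{\mathcal V}^T\mb P_\I^\perp\B_{\mathcal V}$ is Wishart with $\nu$ degrees of freedom. Finally, $\mb H_{\mathcal U\mathcal V}$ is $((\mb G^{-1})_{\mathcal U\mathcal U})^{1/2}$ times a standard Gaussian matrix. By (G1) and a union bound, all these sub-matrices of $\boldsymbol\Gamma$ have norm at most $\delta:=\eta/12$, except with probability $e^{-cL}$. Assume this event and Eq.~(\ref{sup}).

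\emph{Contraction.} Let $\Delta_\J\le C_0$, so that $|\I\setminus\J|\le k_0$. Write $\mb v:=\mb v^{(\J)}$ and $\mb p:=\mb r^{(\J)}-\mb v$. Solving the definition of $\mb p_\I$ for $\mb v_\I$, and substituting in $\mb p_{\I^c}$, gives
\begin{align*}
\mb v_\I&=\mb r^{(\I)}_\I-\nu\mb G^{-1}\mb p_\I-\mb H\mb v_{\I^c},\\
\mb p_{\I^c}&=\mb r^{(\I)}_{\I^c}+\mb H^T\mb p_\I-\nu^{-1}\B_{\I^c}^T\mb P_\I^\perp\B_{\I^c}\mb v_{\I^c}.
\end{align*}
Hence $\mb d:=\mb r^{(\J)}-\mb r^{(\I)}=\boldsymbol\Gamma\boldsymbol\xi$, where $\boldsymbol\xi:=(\mb p_\I,\mb v_{\I^c})$. Since $\mb p_\J=\mb0$ and $\mb v_{\J^c}=\mb0$, the vector $\boldsymbol\xi$ is the restriction of $\mb r^{(\J)}$ to $\I\triangle\J$. By Eq.~(\ref{sup}), $\|\boldsymbol\xi\|\le2\Delta_\J+\delta\|\boldsymbol\xi\|$, so $\|\boldsymbol\xi\|\le4\Delta_\J$. Any $2k_0$ entries of $\mb d$ therefore have norm at most $4\delta\Delta_\J$.

Let $\J'$ be the next set. For $i\in\I\setminus\J'$ and $j\in\J'\setminus\I$, the inequality $|r_i^{(\J)}|\le|r_j^{(\J)}|$ and Eq.~(\ref{sup}) give $\eta|x_i|\le|d_i|+|d_j|$. So every $\mathcal U\subset\I\setminus\J'$ with $|\mathcal U|\le k_0$ satisfies
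\[
\|\x_{\mathcal U}\|\le4\sqrt2\,\delta\Delta_\J/\eta\le\Delta_\J/2 .
\]
The case $|\mathcal U|=k_0$ is impossible because $k_0\mu^2\to\infty$. We may thus take $\mathcal U=\I\setminus\J'$, and $\Delta_{\J'}\le\Delta_\J/2$. It follows that $\Delta_{\J_T}\le C_0/L<\mu$, that is, $\J_T=\I$. By Lemma \ref{exhaustive}(ii), this set is returned outside a further event of probability $CL^{-c}$.
\end{proof}

The converse rests on the fact that, below the threshold, the data do not reveal whether $\x$ has $L$ or $L-1$ nonzero entries. Let $\ell:=\lceil L/\log L\rceil$ and $N':=N-L+\ell$. Partition $\{1,\dots,M\}$ into sets $\cS$, $\mathcal W$ and $\mathcal Z$ of sizes $L-\ell$, $2\ell-1$ and $M-L-\ell+1$.

For $i\in\{0,1\}$, define a prior $\pi_i$ as follows. The vector $\x_\cS$ is uniform on $[\mu,\mu+\tau]^\cS$. Independently, $\x$ equals $\mu$ on a uniformly chosen subset of $\mathcal W$ of size $\ell-1+i$. All other entries vanish. Note that $\pi_1$ is supported on $\X$. Let $\E_i$ denote expectation under $\pi_i$, let $q_i$ be the resulting density of $(\y,\A)$, and put $\Lambda:=q_0/q_1$.

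\begin{lem}\label{mixture}
If $\lambda^2=(8-\epsilon)\log L$ and $\tau=\tau(M)$ grows fast enough, then $\E_0\Lambda^2\le1+o(1)$.
\end{lem}

\begin{proof}
Let $f_i(\x)$ be the joint density of $(\x,\y,\A)$, with Lebesgue measure for $\x_\cS$ and counting measure for $\x_{\mathcal W}$. For $j\in\mathcal W$, let $\mb t_j$ have entry $\mu$ at $j$, entries $-\mu\A_\cS^+\mb a_j$ on $\cS$, and zeros elsewhere. Then $\A\mb t_j=\mu\Pi_\cS^\perp\mb a_j$. Define
\begin{align*}
W_0&:=\sum_{j\in\mathcal W:\,x_j=0}\Big[\min\Big\{1,\frac{f_1(\x+\mb t_j)}{f_0(\x)}\Big\}+\frac1\ell\min\Big\{1,\frac{f_1(\x+\mu\mb e_j)}{f_0(\x)}\Big\}\Big],\\
W_1&:=\sum_{j\in\mathcal W:\,x_j=\mu}\Big[\min\Big\{1,\frac{f_0(\x-\mb t_j)}{f_1(\x)}\Big\}+\frac1\ell\min\Big\{1,\frac{f_0(\x-\mu\mb e_j)}{f_1(\x)}\Big\}\Big].
\end{align*}
Each sum has $\ell$ terms and is positive. For fixed $(\y,\A)$, translating $\x$ term by term shows that $\int f_0W_0\,d\x=\int f_1W_1\,d\x$. Therefore
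\[
\Lambda=\frac{\E_1\{W_1\mid\y,\A\}}{\E_0\{W_0\mid\y,\A\}} .
\]
The Cauchy-Schwarz and Jensen inequalities now give
\begin{equation}\label{bridge}
\E_0\Lambda^2=\int\sqrt{q_0q_1}\,\Lambda^{5/2}\le\big(\E_1W_1^5\big)^{1/2}\big(\E_0W_0^{-5}\big)^{1/2}.
\end{equation}

Take $\tau$ so large that, with probability at least $1-e^{-L}$, none of the shifts $\pm\mb t_j$ moves $\x_\cS$ out of its cube. Since $\binom{2\ell-1}{\ell-1}=\binom{2\ell-1}{\ell}$, the prior densities then cancel. The first ratio in the $j$th term becomes
\[
\exp\Big(\mu\|\Pi_\cS^\perp\n\|\,g_j-\tfrac12\mu^2\|\Pi_\cS^\perp\mb a_j\|^2\Big),\qquad
g_j:=\pm\frac{\mb a_j^T\Pi_\cS^\perp\n}{\|\Pi_\cS^\perp\n\|},
\]
with the plus sign for $W_0$ and the minus sign for $W_1$. Given $\x$, the $g_j$ are i.i.d.\ $\mathcal N(0,1)$.

Call an event negligible if its probability decays faster than every power of $L$. Outside a negligible event, all $|g_j|\le\log L$, and $\|\Pi_\cS^\perp\n\|^2$ and all $\|\Pi_\cS^\perp\mb a_j\|^2$ equal $N'(1+O(L^{-1/4}))$. The exponents are then $\theta g_j-\theta^2/2+o(1)$, uniformly in $j$, where $\theta^2:=N'\mu^2=(8-\epsilon+o(1))\log L$.

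The variables $\min\{1,e^{\theta g_j-\theta^2/2}\}$ are i.i.d.\ in $[0,1]$, with mean
\[
p\ge\PP(g_j>\theta/2)=L^{-1+\epsilon/8+o(1)} .
\]
Thus $\ell p\ge L^{\epsilon/9}$. By the Chernoff bound, their sum is $(1+O(1/\log L))\ell p$ outside a negligible event. The terms carrying the factor $1/\ell$ add at most $1$. Hence, under $\pi_i$, $W_i=(1+o(1))\ell p$ outside a negligible event.

To control that event, note that $W_1\le\ell+1$. Keeping just one of the terms carrying $1/\ell$ in $W_0$, we also have
\[
\E_0W_0^{-10}\le\ell^{10}\Big(1+\E e^{-10\mu\mb a_j^T\n+5\mu^2\|\mb a_j\|^2}\Big)
=\ell^{10}\Big(1+(1-110\mu^2)^{-N/2}\Big)=L^{O(1)} .
\]
By the Cauchy-Schwarz inequality, negligible events do not affect the moments in Eq.~(\ref{bridge}) to first order. These moments are $(1+o(1))(\ell p)^{5}$ and $(1+o(1))(\ell p)^{-5}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
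\emph{Parts (a) and (b).} Choose $\gamma$ so small that $\nu\mu^2\ge(8+\epsilon/2)\log L$ and, in (b), $\lim N_1/L>2\log(2e\beta)$. Use the parity decoder, with the selector of Lemma \ref{exhaustive} in (a) and that of Lemma \ref{fast} in (b). Both versions are ensemble-unbiased by Lemma \ref{unbiased}.

Put $D:=\|\tilde\x-\x\|^2$ and $D^\circ:=\|\tilde\x^\circ-\x\|^2$. Whenever $\E\Delta_{\Jh}^8\le C$, Eqs.~(\ref{laws})--(\ref{Ftail}) give $\E D^2\le C$. They also give $\E(D^\circ)^2\le C$. The weights lie in $\{0,1,2\}$, and $w_k\ne1$ implies $\tilde x_k=0$. Hence $\|\mb u-\x\|\le2\|\z-\x\|+\|\tilde\x-\x\|$, and Eq.~(\ref{onestep}) yields
\[
\E\{\|\mb u-\x\|^2\mid\mathcal F\}\le C(1+D),\qquad
\E\{\|\mb u^\circ-\x\|^2\mid\mathcal F\}\le C(1+D^\circ).
\]
The first inequality, Lemma \ref{exhaustive}(i) and convexity prove the bound $\E e^{(M)}\le C$ in (a).

Now let $\x\in\X$, with $\|\x\|\le e^{cL}$ in (b). We have $\mb u=\mb u^\circ$ on the $\mathcal F$-measurable event $\{\Jh=\I\}$. Therefore
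\[
\E\|\mb u-\mb u^\circ\|^2\le C\,\E\big\{(1+D+D^\circ)\,\mathbb I(\Jh\ne\I)\big\}\le C\,\PP(\Jh\ne\I)^{1/2}\le CL^{-c}.
\]
The rounds are i.i.d.\ given $(\y,\A)$, so Lemma \ref{average} gives
\begin{equation}\label{close}
\omega^2:=\E\|\hat\x-\hat\x^{(\I)}\|^2\le\E\|\mb u-\mb u^\circ\|^2+\frac1N\E\|\mb u-\x\|^2\le CL^{-c}.
\end{equation}
Expanding the square, we obtain $\E|e^{(M)}-e_G^{(M)}|\le\omega^2+2\omega\sqrt{\bar e_G}$. This is Eq.~(\ref{goal}).

\medskip
\emph{Part (c).} The class $\X$ shrinks as $\mu$ grows, so we may assume that $\lambda^2=(8-\epsilon)\log L$. Then $\mu\to0$. We may also assume that the worst-case error is finite and, by Jensen's inequality, that $\hat\x$ is not randomized.

Fix $k\in\mathcal Z$ and $\x$ in the support of $\pi_0$. Then $\x+t\mb e_k\in\X$ for $t\ge\mu$. Under $\x+\mu\mb e_k$, the likelihood ratio of $\x+t\mb e_k$ is
\[
\exp\big((t-\mu)\mb a_k^T\n-\tfrac12(t-\mu)^2\|\mb a_k\|^2\big).
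\]
For complex $t$ with $|t-\mu|\le1/2$, its mean square modulus is $(1-2|t-\mu|^2)^{-N/2}\le2^{N/2}$. Since $\hat x_k$ is square integrable under $\x+\mu\mb e_k$, the function $t\mapsto\E_{\x+t\mb e_k}\hat x_k$ extends analytically to this disc, and it may be differentiated under the integral sign. It equals $t$ for real $t\ge\mu$, hence throughout the disc. The disc contains $0$, and differentiating there gives
\[
\E_\x\{\hat x_k\,\mb a_k^T\n\}=1 .
\]

The same bounds show that the expectation of the absolute value is bounded over the compact support of $\pi_0$. We may therefore average over $\pi_0$. With $\mb m:=\E_0\{\n\mid\y,\A\}$, this gives
\[
1=\E_0\{\hat x_k\,\mb a_k^T\mb m\}=\E_1\{\hat x_k\,\Lambda\,\mb a_k^T\mb m\}.
\]
Neither $\Lambda$ nor $\mb m$ depends on $\mb a_k$. Under both priors, $\mb a_k$ is independent of $\y$ and the other columns. Two applications of the Cauchy-Schwarz inequality yield
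\begin{equation}\label{info}
1\le\E_1\hat x_k^2\cdot\E_0\{\Lambda\|\mb m\|^2\}\le\E_1\hat x_k^2\cdot\big(\E_0\Lambda^2\big)^{1/2}\big(\E_0\|\mb m\|^4\big)^{1/2}.
\end{equation}

By Jensen's inequality, $\E_0\|\Pi_\cS^\perp\mb m\|^4\le\E\|\Pi_\cS^\perp\n\|^4=N'(N'+2)$. By Lemma \ref{flat}, $\E_0\|\Pi_\cS\mb m\|^4\le1$ if $\tau(M)$ is large enough. Lemma \ref{mixture} and Eq.~(\ref{info}) thus give $\E_1\hat x_k^2\ge(1-o(1))/N'$, uniformly over $k\in\mathcal Z$. Under $\pi_1$ these entries of $\x$ are zero. Adding the error on $\cS$ from Lemma \ref{flat}, again with $\tau(M)$ large, we conclude that
\[
\sup_{\x\in\X}\E e^{(M)}\ge\E_1\|\hat\x-\x\|^2\ge(1-o(1))\frac{|\cS|+|\mathcal Z|}{N'}=(1-o(1))\frac{M}{N-L}=(\beta-o(1))\,\bar e_G .
\]

\medskip
\emph{Part (d).} Take $\gamma=1/2$ and the selector of Lemma \ref{exhaustive}, and average $\z$ instead of $\mb u$ over the $N$ rounds. This estimator is ensemble-unbiased by Eq.~(\ref{onestep}). Since $\z-\z^\circ=(\mb I-h^{-1}\A_2^T\A_2)(\tilde\x-\tilde\x^\circ)$, Lemma \ref{exhaustive}(iii) gives
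\[
\E\|\z-\z^\circ\|^2=\frac{M+1}{h}\,\E\|\tilde\x-\tilde\x^\circ\|^2\to0
\]
uniformly on $\X$. Also $\E\|\z-\x\|^2\le C$. As in Eq.~(\ref{close}), the estimator is within $o(1)$ in mean square of $\hat\x^{(\I)}+\A^T\Pi_\I^\perp\y/(N-L)$. The second summand vanishes on $\I$, and each of its other entries has mean square $1/(N-L)$. The MSE is therefore
\[
\frac{L}{N-L-1}+\frac{M-L}{N-L}+o(1)=(\beta+o(1))\,\bar e_G .\qedhere
\]
\end{proof}

\textbf{Remark.} The factor $\beta$ in part (c) is caused by unbiasedness alone. By Lemmas \ref{average} and \ref{exhaustive}, the average of the uncorrected vectors $\tilde\x$ has error $(1+o(1))\bar e_G$ on $\X$ whenever $\lambda\to\infty$.

\end{document}
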